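# When a Leak Slows a Dying ReLU Unit: Sharp Slope Thresholds for Single-Unit Backpropagation with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas and Yu analyzed a single ReLU unit with Gaussian inputs and an affine target that is positive with probability $p$. They found that all but three of its modes decay locally as $(1-\eta p)^k$. We determine how far the usual remedy, a leak of slope $\alpha$, can improve this rate at a given step size $\eta$. In their model, every leak $0<\alpha<1$ strictly lowers the activation probability at every equilibrium. As $p\to0$, the equilibrium near the ReLU solution disappears at the sharp threshold $\alpha\sim p/(4e\ln^2(1/p))$. Above it, stochastic backpropagation with Robbins–Monro step sizes converges almost surely to one equilibrium from every initialization, and the rate $p$ is replaced there by a rate of order $\alpha^2$. A leak can therefore square the time constant, and it brings no leading-order gain until $\alpha$ exceeds $\sqrt p$. For a realizable leaky target, centered inputs and $\alpha$ a fixed power of $p$, we also show that gradient flow from a typical zero-bias initialization takes time $1/(\alpha(\alpha+p))$, up to logarithmic factors.

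## 1. Introduction

A rectified linear unit, or ReLU, receives no update from patterns that leave it inactive. A common response is to give it a small slope on the negative side [2], so that

$$y=\mathbf w^T\mathbf x+b,\qquad f(y)=\max(y,\alpha y),\qquad 0<\alpha<1. \tag{1}$$

Let $\boldsymbol\theta=[b\;\;\mathbf w^T]^T$ and $\mathbf z=[1\;\;\mathbf x^T]^T$, where $\mathbf x\in\mathbb R^L$. Single-unit error backpropagation with target $d$ is

$$\boldsymbol\theta_{new}=\boldsymbol\theta+\eta\,(d-f(y))\,f'(y)\,\mathbf z, \tag{2}$$

where $f'(0)$ is any fixed number in $[\alpha,1]$.

Douglas and Yu [1] studied the case $\alpha=0$ under the model

$$\mathbf x\sim\mathcal N(\boldsymbol\mu,\mathbf I),\qquad d=\mathbf a^T\mathbf x+c,\qquad \mathbf a\ne\mathbf 0, \tag{3}$$

with independent patterns. Near the solution $y=d$, they found $L-2$ modes of the form $(1-\eta p)^k$, where $p=\Pr[d>0]$. A "dying" unit, meaning one for which $\Pr[y>0]$ is small, is thus a slow unit. They mention that leaks made little difference in the experiments of [2], but do not analyze them.

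Later theory tends to favor leaks. For realizable targets, Yehudai and Shamir [3] proved linear convergence for activations with slope at least $\alpha$, and their argument gives the rate $\alpha^2$. Frei, Cao and Gu [4] gave approximation guarantees for such activations with arbitrary labels. Without a leak, a target with negative bias can make gradient flow fail [5], and Arnekvist et al. [6] studied how momentum and target scale drive units toward inactivity in model (3). Two further works are close to our calculations. Cheridito, Jentzen and Rossmannek [7] classified the critical points of shallow leaky networks for affine targets on an interval. Nakatsuka and Kubo [8] showed that the self-interaction of a leaky unit with Gaussian pre-activation changes sign exactly once; this term corresponds to our function $W$ below. To our knowledge, the slope needed to speed up a rarely active unit has not been determined.

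This paper addresses the question in two ways. First, we find all equilibria of (2) under (3), with the following results:

1. For every $p$ and $\alpha$, each equilibrium has $\Pr[y>0]<p$. For $p\le1/2$ there are at most three equilibria.
2. As $p\to0$, the equilibrium near $y=d$ is destroyed at $\alpha\sim p/(4e\ln^2(1/p))$. Beyond this slope, training with Robbins–Monro step sizes leads to the same equilibrium from every initialization.
3. The $L-2$ modes at that equilibrium have a rate of order $\alpha^2$. They regain the ReLU rate only at $\alpha\sim\sqrt p$.

The mechanism is that weights of order $1/\alpha$ let the unit fit the negative values of $d$ on its leak branch. With such weights, every activation produces a large error, so the unit learns to almost never activate. It is dying in the sense of [1], although its output is not zero and its squared error has decreased.

Second, we remove this mechanism by replacing $d$ with the realizable target $f(d)$. For gradient flow with centered inputs, we improve the rate $\alpha^2$ of [3] to $\alpha(\alpha+p)$, up to logarithmic factors. We prove a matching lower bound for typical zero-bias initializations when $\alpha$ is a power of $p$. The slope needed to attain the time scale $1/p$ is again $\sqrt p$, up to logarithmic factors.

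## 2. Numerical Evaluations

We first illustrate the effect for the slope $\alpha=0.01$ of [2] and four of the values of $p$ used in [1]. Table 1 lists the local minima of the squared error. Here $q=\Pr[y>0]$, $r=\|\mathbf w\|/\|\mathbf a\|$, and the $L-2$ modes have the form $(1-\eta\lambda)^k$. The ReLU solution has $q=\lambda=p$ and $r=1$. The entries are rounded evaluations of the formulas in Theorem 1. They are not simulations, and no proof depends on them.

| $p$ | $q$ | $r$ | $\lambda$ |
|---|---|---|---|
| 0.5 | 0.48 | 1.05 | 0.46 |
| 0.3 (first minimum) | 0.23 | 1.3 | 0.19 |
| 0.3 (second minimum) | $6.4\times10^{-4}$ | 22 | $4.7\times10^{-4}$ |
| 0.2 | $3.5\times10^{-4}$ | 30 | $3.4\times10^{-4}$ |
| 0.05 | $1.3\times10^{-4}$ | 48 | $2.1\times10^{-4}$ |

*Table 1. Local minima for $\alpha=0.01$.*

At $p=0.5$ the leak is a small perturbation. At $p=0.3$ a second, almost inactive minimum is present, and below $p\approx0.26$ it is the only one. At $p=0.2$, the leak lowers both the activation probability and the rate by a factor of more than 500.

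## 3. Statistical Analysis

Scaling $d$ and $\boldsymbol\theta$ by the same positive constant leaves (2) unchanged, so we take $\|\mathbf a\|=1$. The mean update direction is $-\nabla F$, where

$$F(\boldsymbol\theta)=\tfrac12E\{(d-f(y))^2\}.$$

This function is locally Lipschitz, and it is continuously differentiable away from $\boldsymbol\theta=\mathbf 0$. An *equilibrium* is a point where the mean update vanishes. Its *modes* are those of the mean update linearized at that point.

Let $g$ be standard normal, with density $\phi$ and tail $Q(s)=\Pr[g>s]$. Put $M_j(s)=E\{(g-s)_+^j\}$, so that

$$M_1=\phi-sQ,\qquad M_2=Q-sM_1,\qquad M_1'=-Q,\qquad M_2'=-2M_1.$$

We use the standard estimates

$$Q=\frac{\phi}{s}\big(1+O(s^{-2})\big),\qquad M_1\sim\frac Qs,\qquad M_2\sim\frac{2Q}{s^2}\qquad(s\to\infty). \tag{4}$$

For $s>0$ and $u\ge0$ we also have $Q(s)\le e^{-s^2/2}$ and $Q(s+u)\le e^{-su}Q(s)$. The latter gives $M_2\le2Q/s^2$.

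Define $t=-E\{d\}$, so that $p=Q(t)$. For $\mathbf w\neq\mathbf 0$, define

$$r=\|\mathbf w\|,\qquad s=-E\{y\}/r,\qquad \rho=\mathbf a^T\mathbf w/r,\qquad \delta=s-t.$$

Then $y=r(g-s)$ with $g=\mathbf w^T(\mathbf x-\boldsymbol\mu)/r$, and $q=Q(s)$. We require the following functions of $s$:

$$\begin{aligned}
P&=E\{f'(g-s)\}=\alpha+(1-\alpha)Q,\\
P_2&=E\{f'(g-s)^2\}=\alpha^2+(1-\alpha^2)Q,\\
m&=E\{f(g-s)\}=(1-\alpha)\phi-sP,\\
V&=E\{f(g-s)^2\}=\alpha^2(1+s^2)+(1-\alpha^2)M_2,\\
W&=V'/2=sP_2-(1-\alpha^2)\phi.
\end{aligned}$$

Substitution shows that

$$m'=-P,\qquad W'=P_2,\qquad V=P_2+sW,\qquad PW+mP_2=-\alpha(1-\alpha)\phi. \tag{5}$$

Gaussian integration by parts gives

$$F=\tfrac12(1+t^2)-r(\rho P-tm)+\tfrac12r^2V. \tag{6}$$

### The equilibria

The equilibria are governed by one scalar equation. With $U(s)=\int_s^\infty\phi M_2=QM_2-M_1^2$, define

$$\begin{aligned}
G(s)&=\frac{\alpha^2}{1-\alpha}+\int_s^\infty\phi\,\Big(1+\frac V\alpha\Big)\\
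&=Q+\frac{1-\alpha^2}{\alpha}U+\alpha(2Q+s\phi)+\frac{\alpha^2}{1-\alpha},
\end{aligned} \tag{7}$$

$$h(s)=G(s)-\frac{\phi(s)}{s-t}\qquad(s>t), \tag{8}$$

$$N=P-tm=\alpha(1+ts)+(1-\alpha)(M_2+\delta M_1). \tag{9}$$

**Theorem 1.** *Consider model (3), with any $\boldsymbol\mu$, any $0<p<1$ and any $0<\alpha<1$.*

*(a) The equilibria correspond one-to-one to the zeros of $h$ on $(t,\infty)$, with $\mathbf w=r\mathbf a$ and $r=N/V>0$. They form a finite nonempty set, and each has $q<p$.*

*(b) A zero with $h'>0$ is a strict local minimum of $F$, and a zero with $h'<0$ is a saddle point.*

*(c) At each equilibrium, at least $L-2$ modes have the form $(1-\eta\lambda)^k$ with $\lambda=P/r$.*

*(d) If $p\le1/2$, then $h$ has at most three zeros, counted with multiplicity.*

*Proof.* (a) At an equilibrium, $E\{(d-f(y))f'(y)(\mathbf x-\boldsymbol\mu)\}=\mathbf 0$. For $\mathbf w=\mathbf 0$, this expectation equals $f'(b)\mathbf a\ne\mathbf 0$. Hence $\mathbf w\ne\mathbf 0$. Since $rP>0$, stationarity of (6) in the direction of $\mathbf w$ forces $\rho=\pm1$. Stationarity in $s$ and $r$ then reads

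$$tP-rW=\rho(1-\alpha)\phi,\qquad tm+rV=\rho P. \tag{10}$$

Regard (10) as a linear system in $(t,r)$, with determinant $D=PV+mW$. By (5), $D'=-(1-\alpha)\phi\,(V+\alpha)$. Also $D\to\alpha^3$ as $s\to\infty$. Therefore $D=\alpha(1-\alpha)G>0$, and (10) is equivalent to

$$tD=\rho\,[(1-\alpha)\phi V+PW]=\rho\,[sD-\alpha(1-\alpha)\phi], \tag{11}$$

$$rD=\rho\,[P^2-(1-\alpha)\phi m]. \tag{12}$$

The second equality in (11) uses $(1-\alpha)\phi=m+sP$ and (5).

With $\omega=f'(g-s)$, the bracket in (12) equals $E\{\omega\}E\{\omega g^2\}-E\{\omega g\}^2$, which is positive by the Cauchy–Schwarz inequality. Thus $r>0$ if and only if $\rho=1$. Equation (11) then says $s-t=\phi/G>0$, that is, $s>t$ and $h(s)=0$.

The function $h$ is analytic, with $h(t+)=-\infty$ and $h(\infty)=\alpha^2/(1-\alpha)>0$. Its zero set is therefore finite and nonempty.

(b) Near an equilibrium, minimizing (6) over $\rho$ and $r$ leaves $\frac12(1+t^2)-N^2/(2V)$. By the identity in (11), the derivative of this function in $s$ is $\alpha(1-\alpha)N\delta h/V^2$. This has the sign of $h$.

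(c) Use the coordinates $(E\{y\},\mathbf w)$, and add $\epsilon\mathbf n$ to $\mathbf w$, where $\mathbf n\perp\mathbf a$ is a unit vector. Then $r$ and $s$ change by $O(\epsilon^2)$, while $\rho=1-\epsilon^2/(2r^2)+O(\epsilon^4)$. Since (6) is stationary in $r$ and $s$, it changes by $P\epsilon^2/(2r)+O(\epsilon^4)$.

By reflection symmetry, $(0,\mathbf n)$ is an eigenvector of the Hessian, with eigenvalue $P/r$. If also $\mathbf n\perp\boldsymbol\mu$, both the change of coordinates and its transpose fix $(0,\mathbf n)$. The same conclusion then holds in the original coordinates.

(d) Differentiating (8) gives

$$h'=\frac{\phi}{\alpha}J,\qquad J=\frac{\alpha(1+t\delta)}{\delta^2}-V. \tag{13}$$

By (5), the positive function $V$ solves $V''+sV'-2V=0$. We can therefore use Pólya's form of Rolle's argument [9]:

$$\begin{aligned}
\Big(e^{s^2/2}V^2\,(J/V)'\Big)'&=e^{s^2/2}V\,(J''+sJ'-2J)\\
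&=\frac{\alpha e^{s^2/2}V}{\delta^4}\,\big[6-(4+t^2)\delta^2-3t\delta^3\big].
\end{aligned}$$

For $t\ge0$, the bracket has exactly one positive zero, and that zero is simple. Hence $J$ and $h'$ have at most three zeros, counted with multiplicity.

If $h$ has $n$ zeros, then $h'$ has at least $n-1$ zeros up to and including the last of them. After its last zero $h$ becomes positive, whereas $h'<0$ for large $s$. This gives one more zero of $h'$, so $n\le3$. ∎

### Convergence from any initialization

We next show that these equilibria are the only possible outcomes of the stochastic algorithm.

**Theorem 2.** *Run (2) on independent patterns from (3), with deterministic step sizes $\eta_k>0$ satisfying the Robbins–Monro conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. From every initial point, $\boldsymbol\theta_k$ converges almost surely to an equilibrium.*

*Proof.* We use the following result of Davis et al. [10, Section 4]. Let $F$ be locally Lipschitz with Clarke subdifferential $\partial F$, and run the stochastic subgradient method with Robbins–Monro step sizes. Suppose that:

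- the iterates are almost surely bounded;
- the noise has conditional mean zero, and its conditional variance is bounded by a locally bounded function of the iterate;
- the noncritical values of $F$ are dense;
- along each solution of $\dot{\boldsymbol\theta}\in-\partial F(\boldsymbol\theta)$ starting at a noncritical point, $F$ is nonincreasing and not constant.

Then almost surely every limit point of the iterates is critical.

We first examine the origin. Every element of $-\partial F(\mathbf 0)$ has the form $E\{\omega d\,\mathbf z\}$ for a random variable $\omega\in[\alpha,1]$. Its inner product with $[c\;\;\mathbf a^T]^T$ is at least $\alpha E\{d^2\}>0$, so the origin is not critical. Approaching the origin along the two halves of the $b$-axis shows that $-\partial F(\mathbf 0)$ contains the mean update $f'(0)E\{d\,\mathbf z\}$.

The critical points are thus the finitely many equilibria, which gives the third condition. A solution of the inclusion has zero derivative at almost every time that it spends at the origin. Since $\mathbf 0\notin\partial F(\mathbf 0)$, these times form a null set. Therefore $\dot F=-\|\nabla F\|^2$ almost everywhere, which gives the fourth condition.

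The update direction has second moment at most $K(1+\|\boldsymbol\theta\|^2)$ for some constant $K$, which gives the second condition.

For the first condition, the inner product of $\boldsymbol\theta$ with the mean update is $E\{(d-f(y))f(y)\}$. This is negative outside a ball of some radius $R$, because $f(y)^2\ge\alpha^2y^2$. The function $\Lambda=(\|\boldsymbol\theta\|-R)_+^2$ has a Lipschitz gradient, so

$$E\{\Lambda_{k+1}\mid\boldsymbol\theta_0,\dots,\boldsymbol\theta_k\}\le\Lambda_k+K'\eta_k^2(1+\Lambda_k).$$

Consequently $(1+\Lambda_k)/\prod_{j<k}(1+K'\eta_j^2)$ is a nonnegative supermartingale, and the iterates are almost surely bounded.

Finally, boundedness and $\sum\eta_k^2<\infty$ give $\sum\|\boldsymbol\theta_{k+1}-\boldsymbol\theta_k\|^2<\infty$ almost surely. The limit set is then connected and finite, so it is one point. ∎

We can now prove the collapse seen in Table 1.

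**Corollary.** *If $\alpha=0.01$ and $p\le0.2$, the algorithm of Theorem 2 converges almost surely to a unit with $q<10^{-3}$. This holds even if it starts at $y=d$.*

*Proof.* Here $t>0.84$, and $h(s)$ decreases as $t$ increases. Since $Q(3.1)<10^{-3}$, it suffices to show that $h<0$ on $(t,3.1]$ when $t=0.84$.

The function $M_2$ is log-concave, being a convolution of log-concave functions. At $0.84$ we have $M_2<0.107$ and $2M_1/M_2>2.1$. Thus $M_2(s)\le0.107e^{-2.1\delta}$. Using $1+t\delta\ge2\sqrt{t\delta}$, we obtain for $s\le3.1$

$$\frac{\delta^2V}{1+t\delta}\le\frac{0.107\,\delta^{3/2}e^{-2.1\delta}}{2\sqrt{0.84}}+\frac{\alpha^2\delta^2(1+s^2)}{1+t\delta}<0.0079+0.0019<\alpha.$$

The first term is largest at $\delta=5/7$, and the second at $s=3.1$. By (13), $h$ increases on this interval. At $s=3.1$, equation (7) and $U\le2Q^2/s^2$ give $G<0.00122$, while $\phi/\delta>0.00144$. ∎

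### The two thresholds

We now locate the transitions for small $p$. Define

$$\kappa=\frac{4\alpha\ln^2(1/p)}{p},\qquad \chi=\max\left\{1,\sqrt{\frac{2\ln\alpha}{\ln p}}\right\}.$$

**Theorem 3.** *In model (3), let $p\to0$, and let $\alpha\in(0,1)$ depend on $p$.*

*(a) If $\kappa\to\kappa_0<1/e$, there are eventually exactly three equilibria: two local minima and a saddle point. Let $\zeta\in[0,1)$ solve $\zeta e^{-\zeta}=\kappa_0$. The most active equilibrium is a local minimum, and it satisfies*

$$\frac qp\to e^{-\zeta},\qquad r\to1+\zeta,\qquad \frac\lambda p\to\frac{e^{-\zeta}}{1+\zeta}.$$

*(b) If $\liminf\kappa>1/e$, there is eventually exactly one equilibrium.*

*(c) In both cases, the least active equilibrium is eventually the global minimum of $F$, and it satisfies*

$$r\sim\frac1{\chi\alpha},\qquad \lambda\sim\chi\alpha^2.$$

*If also $\liminf\chi>1$, then $q\sim(\chi-1)\alpha^2$.*

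*(d) If $\alpha\le\sqrt p$, every equilibrium has $\lambda\le(1+o(1))\,p$.*

*Proof.* We have $t^2\sim2\ln(1/p)$, so $\kappa\sim\alpha t^4/p$. By (4), uniformly over $s>t$,

$$\frac\phi\delta-Q=\frac{t\phi}{s\delta}+O\Big(\frac{\phi}{s^3}\Big)\sim\frac{tQ}{\delta},\qquad U\sim\frac{Q^2}{s^2}.$$

Substituting into (7) gives, uniformly in $s$ and $\alpha$,

$$\frac{h}{\phi/\delta-Q}=(1+o(1))\big[(1-\alpha^2)T_1+T_2+T_3\big]-1, \tag{14}$$

where

$$T_1=\frac{Q\delta}{\alpha ts^2},\qquad T_2=\frac{\alpha s^2\delta}{t},\qquad T_3=\frac{\alpha^2\delta}{(1-\alpha)tQ}.$$

Moreover,

$$T_1\le(1+o(1))\,\frac{t\delta\,e^{-t\delta}}{\kappa}, \tag{15}$$

with asymptotic equality when $t\delta$ is bounded.

*Two kinds of zeros.* At a zero of $h$ we have $T_3\le2$, so $\alpha^2\delta\le2tQ(s)$. Treating $\delta\le1$ and $\delta>1$ separately gives

$$s^2\le\max\{(t+1)^2,\ 4\ln(1/\alpha)+2\ln(2t)\}. \tag{16}$$

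If $\alpha\ge p^{1/3}$, then $\delta\le2tp^{1/3}$. If $\alpha<p^{1/3}$, then (16) gives $s^2=O(\ln(1/\alpha))$. In either case,

$$T_2\to0,\qquad \alpha\delta^2(1+s^2)\to0. \tag{17}$$

Next, $T_1T_3\le t^{-2}$ for $\alpha\le1/2$, and $T_1\le2p$ for $\alpha>1/2$. So $\min(T_1,T_3)\to0$. By (15), $T_1$ can stay away from zero only if $\alpha=O(p/t^4)$. It now follows from (14) that each zero is of one of two kinds:

- *first kind:* $T_1=1+o(1)$ and $T_3=o(1)$;
- *second kind:* $T_1=o(1)$ and $T_3=1+o(1)$.

At a zero of the second kind,

$$\frac{\delta^2V}{\alpha(1+t\delta)}\le\alpha\delta^2(1+s^2)+2T_1\to0,$$

so $h'>0$ by (13).

*Part (b).* Since $ue^{-u}\le1/e$, inequality (15) excludes zeros of the first kind. Every zero then has $h'>0$, so there is exactly one.

*Part (a).* At $\delta=1/t$ we have $T_1\sim1/(e\kappa)$, so $h>0$. Since $\alpha<p$, the point where $Q(s)=\alpha^{3/2}$ lies further to the right. There $s^2=O(\ln(1/\alpha))$ and all three $T_i$ tend to zero, so $h<0$. The signs of $h$ are therefore $-,+,-,+$. By Theorem 1, there are exactly three simple zeros, and the outer two are minima.

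The first zero has $t\delta<1$, so $T_3=O(\alpha^2/p)\to0$. It is of the first kind, and (15) gives $t\delta\to\zeta$. Hence $Q/p\to e^{-\zeta}$. From (4) and (9),

$$P\sim Q,\qquad V\sim\frac{2Q}{t^2},\qquad N\sim\frac{Q}{t^2}\,(\kappa_0e^{\zeta}+2+\zeta)=\frac{2Q}{t^2}(1+\zeta).$$

The limits of $r=N/V$ and $\lambda=P/r$ follow. The last zero has $Q<\alpha^{3/2}$, so it is of the second kind.

*Part (c).* At any zero of the second kind,

$$(1-\alpha)Q\sim\alpha^2\delta/t, \tag{18}$$

which is $o(\alpha)$ by (17). It follows that $P\sim\alpha$, $V\sim\alpha^2s^2$ and $N\sim\alpha ts$. Thus $r\sim t/(\alpha s)$ and $\lambda\sim\alpha^2s/t$.

We claim that $s/t\sim\chi$. If $\alpha^2\ge p$, then $\delta\le2te^{-t\delta}$, so eventually $\delta\le1$ and $s/t\to1$. If $\alpha^2<p$, then (16) gives $s^2\le(4+o(1))\ln(1/\alpha)$. In that case (18) gives $Q(s)\le2\alpha^2s$, which yields the reverse bound. This proves the claim, and (18) then gives the formula for $q$.

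Since $F$ tends to infinity with $\|\boldsymbol\theta\|$, it attains its minimum at a critical point, hence at an equilibrium. There $F=\frac12(1+t^2-r^2V)$. We have $r^2V\sim t^2$ at the last zero, whereas $r^2V\to0$ at the other minimum in case (a). The last zero is therefore the global minimum.

*Part (d).* At a zero of the second kind, $\lambda\sim\chi\alpha^2$. This quantity is at most $p$ for $\alpha^2\le p$, because $u\sqrt{\ln(1/u)}$ increases for small $u$. At a zero of the first kind, $\alpha=o(p)$, and $\alpha(1+s^2)\to0$ by (16). Comparing (9) with $V$ term by term gives $r\ge1/(1+\alpha)$. Hence $\lambda\le(1+\alpha)(\alpha+p)\sim p$. ∎

Theorem 3 describes what happens to the most active minimum as the leak grows. Its rate first falls from $p$ toward $p/(2e)$. At $\alpha\sim p/(4e\ln^2(1/p))$ that minimum vanishes, and the rate drops to order $p^2/\ln^4(1/p)$. The rate then grows as $\chi\alpha^2$ and passes $p$ at $\alpha\sim\sqrt p$. By Theorem 2, no initialization avoids the slow equilibrium between these two thresholds.

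### A realizable target

We now replace $d$ in (2) by $f(d)$, so that $y=d$ is an exact solution for every slope. Take $\boldsymbol\mu=\mathbf 0$ and $\|\mathbf a\|=1$, and consider the gradient flow

$$\dot{\boldsymbol\theta}=E\{(f(d)-f(y))f'(y)\,\mathbf z\}, \tag{19}$$

in which time $\tau$ corresponds to $\eta k$. Let $\mathbf v=\boldsymbol\theta-[-t\;\;\mathbf a^T]^T$ be the weight error, and put $\nu=\alpha(\alpha+p)$.

**Theorem 4.** *Solutions of (19) satisfy the following bounds.*

*(a) There is an absolute constant $c_0>0$ such that, if $t\ge1$ and $\|\mathbf v(0)\|\le4t$, then*

$$\|\mathbf v(\tau)\|\le\|\mathbf v(0)\|\exp\{-c_0\,\alpha(\alpha+p/t^4)\,\tau\}.$$

*(b) Fix $\beta>0$ and let $\alpha=p^\beta$. There is a $\rho_0>0$, depending only on $\beta$, such that the following holds for all small $p$. If $b(0)=0$, $\frac12\le\|\mathbf w(0)\|\le2$ and $\rho(0)\le\rho_0$, then*

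$$\|\mathbf v(\tau)\|\ge\tfrac12\qquad\text{for all }\tau\le\frac1{t^6\nu}.$$

The conditions in (b) hold with probability tending to one as $L\to\infty$ for the He normal initialization $\mathbf w(0)\sim\mathcal N(\mathbf 0,2\mathbf I/L)$, $b(0)=0$. They also imply the condition in (a). The time needed to reach error $1/2$ is then $p^{-\min(2\beta,\,1+\beta)}$, up to powers of $\ln(1/p)$.

*Proof.* As in [3], we track the distance and the angle to the target. Below, $c_1,c_2,\dots$ are positive constants.

(a) Put $\Delta=y-d=\mathbf v^T\mathbf z$. Since $f'\ge\alpha$ and $f(y)=\alpha y+(1-\alpha)y_+$,

$$-\frac12\frac{\mathrm d}{\mathrm d\tau}\|\mathbf v\|^2\ge\alpha^2\|\mathbf v\|^2+\alpha(1-\alpha)E\{\Delta(y_+-d_+)\}. \tag{20}$$

The last integrand is nonnegative, so $\|\mathbf v\|\le4t$ at all times. For $d>0$, it is at least $|\Delta|\min(|\Delta|,d)$.

The event $1<td<2$ has probability at least $c_1p$. Conditioned on it, $u=td$ has a density bounded below on $(1,2)$ by an absolute constant. Split $\mathbf v$ into its bias part $v_b$, its component $v_a$ along $\mathbf a$, and the remainder $\mathbf v_\perp$. Then

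$$\Delta=A_0+A_1u+A_2g',\qquad \mathbf A=(v_b+tv_a,\ v_a/t,\ \|\mathbf v_\perp\|),$$

where $g'$ is an independent standard normal variable and $\|\mathbf v\|\le4t^2\|\mathbf A\|$.

For uniform $u$, the second and fourth moments of $\Delta$ are comparable to $\|\mathbf A\|^2$ and $\|\mathbf A\|^4$. By the Paley–Zygmund inequality and the density bound, $|\Delta|\ge c_2\|\mathbf A\|$ with conditional probability at least $c_2$. Therefore

$$E\{\Delta(y_+-d_+)\}\ge c_3\,p\,\frac{\|\mathbf v\|}{t^2}\min\Big(\frac{\|\mathbf v\|}{t^2},\frac1t\Big)\ge c_4\frac{p}{t^4}\|\mathbf v\|^2.$$

Substituting into (20) proves (a).

(b) Let $K=2+3\sqrt\beta$, so that $Q(Kt/2)\le\alpha^2\le\nu$ for small $p$. Let $\rho_0=1/(8K)$. Constants may now depend on $\beta$. We follow the flow until time $1/(t^6\nu)$, or until it first leaves the region

$$t^{-3}<r<3,\qquad -1<s<Kt,\qquad \rho<2\rho_0. \tag{21}$$

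Gaussian integration by parts in (19) gives

$$\begin{aligned}
\dot r&=E\{f(d)f'(y)g\}-rP_2,\\
\dot b&=E\{f(d)f'(y)\}+\alpha^2rs-(1-\alpha^2)rM_1,\\
\dot\rho&=\frac{1-\rho^2}{r}\,E\{f'(d)f'(y)\}.
\end{aligned}$$

Write $f'(y)=\alpha+(1-\alpha)\mathbf 1_{g>s}$. The constant part contributes $O(t\nu)$ to the first two expectations, and at most $\nu$ to the third.

For the indicator part, condition on $g$. Then $d$ is normal with mean $\rho g-t$ and variance at most one. For $s<g\le2Kt$ this mean is at most $-t/2$. Both $\Pr[d>0\mid g]$ and $E\{d_+\mid g\}$ are then at most $p^{1/5}$, while $E\{\alpha|d|\mid g\}=O(\alpha t)$. The range $g>2Kt$ contributes $O(t^2Q(2Kt))=O(t^2p\,Q(s))$. So the indicator part of each expectation has magnitude at most $\epsilon Q(s)$, where $\epsilon=p^{\min(\beta,1/5)/2}$.

In region (21), $M_1(s)\ge c_5Q(s)/t$. Hence $\epsilon Q$ is negligible compared with both $rQ$ and $rM_1$, and uniformly in that region,

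$$\begin{aligned}
\dot r&=-(1+o(1))\,rQ+O(t\nu),\\
\dot b&=-(1+o(1))\,rM_1+O(t\nu),\\
\dot\rho&\le t^3(\nu+\epsilon Q).
\end{aligned} \tag{22}$$

Let $I=\int_0^\tau rQ$. Integrating (22) gives

$$r(0)-r=(1+o(1))I+O(t^{-5}),\qquad -b\ge c_6I/t-O(t^{-5}).$$

In particular, $I\le3$. We now check that no boundary of (21) is reached.

- We have $r\le2+o(1)$ and $s=-b/r\ge-O(t^{-2})$.
- We have $\rho\le\rho_0+t^{-3}+3\epsilon t^6=\rho_0+o(1)$.
- While $s\ge Kt/2$, both $Q$ and $M_1$ are at most $\nu$. Then $|\dot s|\le(|\dot b|+s|\dot r|)/r=O(t^5\nu)$. The total change of $s$ during these times is $O(1/t)$, so $s$ cannot reach $Kt$.
- If $r$ reached $t^{-3}$, we would have $I\ge1/3$. This would give $s=-b/r\ge c_7t^2>Kt$, a contradiction.

Thus $\rho\le1/8$ up to time $1/(t^6\nu)$, and this implies $\|\mathbf w-\mathbf a\|\ge1/2$. ∎

## 4. Conclusions

We have determined how much a leak can improve the slow modes of a single dying unit with Gaussian inputs. For the affine target of [1] and small $p$, no slope below $\sqrt p$ improves their rate to leading order. Slopes above $p/(4e\ln^2(1/p))$ but well below $\sqrt p$ leave only one equilibrium, which is far less active and far slower than the ReLU solution. For a realizable target, centered inputs and $\alpha=p^\beta$, gradient flow from a typical zero-bias initialization attains the time scale $1/p$, up to logarithmic factors, exactly when $\beta\le1/2$. All rate comparisons concern the mean update at a common step size. Adaptive step sizes and networks of interacting units are not covered.
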